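# The Approximation Threshold of a Convex Program with a Hidden Polynomial Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Rademacher showed that a convex function $f$ plus a polynomial $p$ in a constant number of variables can be minimized over a convex body $K$ with error $\epsilon\operatorname{range}_K(p)$, for every $\epsilon>0$. Their algorithm is given $f$ and $p$ separately. We determine what is possible when only the sum is given. We assume that $f$ and $p$ are polynomials of degree at most a fixed $d$, that $f$ is convex on $K$, and that $p$ depends on a fixed number of unknown linear forms. There is a threshold $\theta_d$. Every fixed $\epsilon>\theta_d$ can be achieved in polynomial time, up to an exponentially small additive error. No $\epsilon<\theta_d$ can be achieved unless NP = RP, even for one linear form. For polytopes the same threshold holds unless NP has randomized quasi-polynomial time algorithms. We have $\theta_2=0$, $\theta_3=3\sqrt3/2$ and $\theta_d=\Theta(d^2)$.

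Keywords: nonlinear programming, hardness of approximation, polynomial optimization

## 1 Introduction

We find the best error with which one can minimize $g=f+p$ over a convex body $K\subseteq\mathbb R^n$ when $g$ is given and its splitting into $f$ and $p$ is not. Here $f$ and $p$ are polynomials of degree at most $d$, $f$ is convex on $K$, and $p$ depends on $k$ linear forms. Both $d$ and $k$ are fixed. We ask for $x\in K$ with

$$g(x)\le \min_K g+\epsilon\operatorname{range}_K(p)+2^{-b},\tag{1}$$

where $\operatorname{range}_K(p)=\max_Kp-\min_Kp$ and $b$ is the number of bits of precision. If the splitting is known, the algorithm of Kannan and Rademacher [10] achieves every $\epsilon>0$, and $\epsilon=1$ is achieved by just minimizing $f$.

The answer is the value of a univariate extremal problem of Markov type:

$$\theta_d=\sup\{G(0)-G(1):\ G=F+P,\ \ G'(0)\ge0,\ \ G''(0)\ge0\}.\tag{2}$$

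The supremum is over polynomials $F,P$ of degree at most $d$ with $F$ convex on $[0,1]$ and $\operatorname{range}_{[0,1]}(P)\le1$.

Achieving any $\epsilon<\theta_d$ in polynomial time implies NP = RP, even if $k=1$ and $K$ is a spectrahedron, that is, the solution set of a linear matrix inequality. For polytopes it implies that NP has randomized quasi-polynomial time algorithms (Theorem 4). Every fixed $\epsilon>\theta_d$ can be achieved in polynomial time (Theorem 10). The values of the threshold are

$$\theta_2=0,\qquad \theta_3=\frac{3\sqrt3}{2},\qquad \frac{d^2}{8}\le\theta_d\le d^2+1\quad(d\ge3).$$

So from degree three on, even the guarantee $\epsilon=1$ is lost. The factor $d^2$ of Markov's inequality, which in [10] affects only the running time, becomes the hardness of approximation.

The work [10] grew out of Vavasis's algorithm for quadratics with few negative eigenvalues [21] (see also [5]), which computes its own splitting. Our result shows that this feature does not survive in degree three. Exact minimization with one negative eigenvalue is NP-hard [15, 4], but the gaps there are tiny compared with the range. Recognizing convexity of a cubic over a box is NP-hard [1]. That by itself says nothing about optimization under a promise, since a function promised to be convex can be minimized without a certificate. The lower bounds for approximately convex functions in [17] concern functions given by an oracle.

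Our hard instances resemble the spiked tensors of [14], with an explicit code in place of random noise. The code is adapted from Mao's construction of high-dimensional expanders [12].

## 2 Preliminaries

Let $B_n$ be the Euclidean unit ball. A convex body is given by a separation oracle, a ball inside it and a ball containing it. Rational spectrahedra and polytopes have polynomial time separation oracles.

Markov's inequality [13, Chapter 6] says that $|P'|\le d^2\operatorname{range}_{[0,1]}(P)$ on $[0,1]$ if $P$ has degree at most $d$. Restrict a multivariate $p$ to segments starting at $z\in K$. This gives $|\nabla p(z)^Th|\le2d^2\operatorname{range}_K(p)$ for $h\in K-K$. Using it twice, as in [10, Corollary 6], we get

$$|h^T\nabla^2p(z)h|\le8d^4\operatorname{range}_K(p)\qquad(z\in K,\ h\in K-K).\tag{3}$$

We will use the following known results.

**Theorem 1** ([20]). *Suppose that a randomized polynomial time algorithm never accepts an unsatisfiable 3-CNF formula, and accepts with probability at least $1/2$ every formula with exactly one satisfying assignment. Then NP = RP. If the algorithm takes quasi-polynomial time, then NP has randomized quasi-polynomial time algorithms.*

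**Theorem 2** (3.2.1 and 4.6.1 in [7]). *(a) Given a ball and $v>0$, the ellipsoid method proposes rational points $z$ of polynomial size, and receives a nonzero rational vector $a_z$ after each. It stops in time polynomial in the size of the data and $\log(1/v)$. The points $y$ of the ball with $a_z^T(y-z)\le0$ for all proposed $z$ then form a set of volume less than $v$.*

*(b) In polynomial time one can find an affine change of coordinates after which $B_n\subseteq K\subseteq\Gamma B_n$, where $\Gamma=n^{O(1)}$.*

**Theorem 3** (from [6, 19]). *For every $\lambda>0$ there is a power $q$ of 4 with the following property. Given $m$, one can find in time $m^{O(1)}$ vectors $v_1,\dots,v_r\in\mathbb F_q^{2m}$, with $r=O(m)$ and including the standard basis, such that every quadratic form vanishes either at all of them or at no more than $\lambda r$ of them.*

To get this form of the statement, write $q=q_0^2$ with $4/(q_0-1)\le\min(\lambda,1/2)$. The $i$th curve of the tower in [6] has genus at most $q_0^i$. It has $r=q_0^i(q_0-1)$ rational points besides a point $P_\infty$. Take the least $i$ with $q_0^i\ge2m$, and evaluate at these points $2m$ independent functions from the Riemann–Roch space of $2q_0^iP_\infty$. This takes polynomial time [19]. A quadratic form in these functions is zero or has at most $4q_0^i$ zeros. The resulting vectors span $\mathbb F_q^{2m}$, so a change of basis finishes the construction.

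Finally, on any number of vertices that is a power of 4 there is an explicit regular graph of constant degree whose transition matrix has all nontrivial eigenvalues in $[-1/10,1/10]$. A power of the Margulis graph will do [8].

## 3 Hardness of a Convex Program with a Hidden Perturbation

Fix $d\ge2$ and $k\ge1$. The input to problem (H) is a rational polynomial $g$ of degree at most $d$, a convex body $K\subseteq\mathbb R^n$, and an integer $b\ge0$ in unary. It is promised that

$$g=f+p,\qquad f\text{ is convex on }K,\qquad p(x)\text{ depends only on }\pi x,\tag{H}$$

for some polynomials $f,p$ of degree at most $d$ and some linear map $\pi:\mathbb R^n\to\mathbb R^k$. An *$\epsilon$-solution* is a point of $K$ that satisfies (1) for every such splitting. In [10], $f$ is convex on all of $\mathbb R^n$. Our $f$ agrees on $K$ with such a function, the supremum of its tangent planes at points of $K$.

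The reduction produces a body whose projection is close to a point if a formula is unsatisfiable. If the formula has one solution, the projection is close to the segment from $0$ to an encoding $c$ of that solution. We also produce explicit forms that imitate the powers of $\langle c,x\rangle$ near this segment, up to second derivatives, whatever $c$ is.

In this section $\mathbb R^S$ has the inner product $\langle x,y\rangle=\mathbb E_{s\in S}\,x_sy_s$, and $\bar x=\mathbb E_sx_s$. Let $d\ge3$, let $0<\lambda\le1/100$ be a rational constant, and put $\eta=7\lambda^{1/4}$. From a 3-CNF formula we will construct a finite set $S$, a code $\mathcal C\subseteq\{\pm1\}^S$, forms $T_j$ of degree $j$ on $\mathbb R^S$ for $3\le j\le d$, a convex body $K\ni0$, and a linear map $x:K\to[-1,1]^S$. They have two properties.

**(A)** $T_j(c)=1$ for all $c\in\mathcal C$. If $c\in\mathcal C$, $|\mu|\le1$, $x\in[-1,1]^S$ and $\|x-\mu c\|\le\eta$, then for all $h$,

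$$\left|D^2T_j(x)[h,h]-j(j-1)\mu^{j-2}\langle c,h\rangle^2\right|\le3j^2(\sqrt{j\eta}+\lambda)\|h\|^2 .$$

**(B)** If the formula is unsatisfiable, then $\|x\|\le\eta$ on $K$. If it has exactly one satisfying assignment, there is $c\in\mathcal C\cap x(K)$ such that everywhere on $K$ the number $\mu=\langle c,x\rangle$ satisfies $\mu\ge-\eta$ and $\|x-\mu c\|\le\eta$.

**Theorem 4.** *Let $d\ge3$, $k=1$ and $0\le\epsilon<\theta_d$. Suppose that a polynomial time algorithm, possibly randomized, finds an $\epsilon$-solution of (H) with probability at least $1/2$.*

*(a) If it does so whenever $K$ is a spectrahedron, then NP = RP.*

*(b) If it does so whenever $K$ is a polytope given by inequalities, then NP has randomized quasi-polynomial time algorithms.*

*Proof.* Lemmas 5–8 below give (A) and (B) in polynomial time with $K$ a spectrahedron. Lemma 9 gives them in quasi-polynomial time with $K$ a polytope.

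Take $G=F+P$ as in (2) with $G(0)-G(1)>\epsilon$. Subtracting $G(0)+G'(0)t$ from $G$ and $F$, we may assume

$$G(t)=\sum_{j=2}^da_jt^j,\qquad a_2\ge0,\qquad G(1)<-\epsilon .$$

After a small change in $P$ and a rescaling, the $a_j$ are rational. Fix $b$ and a rational $\alpha>0$ with

$$G(1)+\alpha+\epsilon(1+\alpha)+2^{-b}<0.\tag{4}$$

Choose $\lambda$ so small that $\sum_{j\ge3}3j^2|a_j|(\sqrt{j\eta}+\lambda)\le\alpha$, that $F''\ge-\alpha$ on $[-\eta,1]$, and that $\operatorname{range}_{[-\eta,1]}(P)\le1+\alpha$. The objective is

$$g=(a_2+\alpha)\|x\|^2+\sum_{j=3}^da_jT_j(x).$$

For $x,\mu,c$ as in (A), the inequality $\langle c,h\rangle^2\le\|h\|^2$ gives

$$D^2g(x)[h,h]\ge(2a_2+\alpha)\|h\|^2+(G''(\mu)-2a_2)\langle c,h\rangle^2\ge\alpha\|h\|^2+G''(\mu)\langle c,h\rangle^2.\tag{5}$$

Suppose the formula is unsatisfiable. By (B), we can use (5) with $\mu=0$ and any $c$, so $g$ is convex on $K$. Its value and gradient vanish at $0\in K$. Hence $g\ge0$ on $K$.

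Suppose the formula has exactly one satisfying assignment. Take $c$ from (B), and put $p=P(\langle c,x\rangle)$ and $f=g-p$. By (5),

$$D^2f[h,h]\ge\alpha\|h\|^2+F''(\mu)\langle c,h\rangle^2\ge0$$

on $K$. So the promise holds with $k=1$ and $\operatorname{range}_K(p)\le1+\alpha$. At a point with $x=c$ we have $g=G(1)+\alpha$. By (4), every $\epsilon$-solution has $g<0$.

Run the algorithm for its time bound, and accept if it returns a point of $K$ with $g<0$. Theorem 1 applies. $\square$

### 3.1 The code

The next lemma uses the idea of Mao [12]: minors are affine along many directions, and algebraic curves supply a small expanding set of such directions.

**Lemma 5.** *Given $n_0$, one can construct in time $n_0^{O(1)}$ a set $S$, whose size is a power of 4, and for each $3\le j\le d$ a list of tuples $(s_1,\dots,s_j)\in S^j$, called checks, such that:*

*(a) In a random check of length $j$, each $s_i$ is uniform in $S$. For $i\ne i'$ and $h,h'\in\mathbb R^S$,*

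$$|\mathbb E\,h(s_i)h'(s_{i'})-\bar h\,\bar h'|\le\lambda\|h-\bar h\|\,\|h'-\bar h'\|.$$

*(b) The group $\mathcal C$ of all $c\in\{\pm1\}^S$ with $\prod_ic(s_i)=1$ for every check has at least $2^{n_0}$ elements.*

*Proof.* Let $m$ be the least power of 4 with $2^m\ge n_0$. Take $v_1,\dots,v_r$ from Theorem 3, and let $S$ be the $\mathbb F_q$-span of the matrices $v_iv_i^T$. Then $|S|\le q^r=n_0^{O(1)}$, and $S$ contains all diagonal matrices.

Let $\omega\in\mathbb F_q$ be a primitive cube root of unity. Let $(\omega_1,\dots,\omega_j)$ be $(1,\dots,1)$ for even $j$ and $(\omega,\omega^2,1,\dots,1)$ for odd $j$. In both cases the sum is zero. The checks are

$$s_i=\omega_iU+\tau_iB\qquad(1\le i\le j),$$

where $U\in S$, $B$ is one of the $r$ matrices above, and $\tau_1,\dots,\tau_j\in\mathbb F_q$ have sum zero.

(a) Each $s_i$ is uniform because $U$ is. The characters of $S$ are $\chi_L=(-1)^{\operatorname{Tr}L}$, where $L$ is an $\mathbb F_q$-linear functional and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Since $j\ge3$, the $\tau_i$ are pairwise independent. So $\mathbb E\chi_L(s_i)\chi_{L'}(s_{i'})$ is zero unless $\omega_iL=\omega_{i'}L'$, and then it equals $\Pr[L(B)=0]$. For $L\neq0$ this is at most $\lambda$ by Theorem 3. Now expand $h$ and $h'$ in characters and use Cauchy–Schwarz.

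(b) Let $Q(U)=\sum_{|J|=m}\xi_J\det U_{J,J}$ be a linear combination of principal minors. As $B$ has rank at most one, $Q(U+\tau B)=Q(U)+\tau Q_1$ with $Q_1$ independent of $\tau$. As $Q$ is homogeneous of degree $m\equiv1\pmod3$, we get $Q(s_i)=\omega_iQ(U)+\tau_iQ_1$. These values sum to zero, so $(-1)^{\operatorname{Tr}Q}\in\mathcal C$. At the diagonal 0/1 matrix with support $J$, the value of $Q$ is $\xi_J$. Thus $\binom{2m}{m}\ge n_0$ coordinates of a codeword can be prescribed freely. $\square$

**Lemma 6.** *The forms $T_j(x)=\mathbb E\prod_{i=1}^jx(s_i)$, averaged over the checks of length $j$, satisfy (A).*

*Proof.* Clearly $T_j(c)=1$. Let $\|h\|=1$. The second derivative is a sum of $j(j-1)$ terms, of which a typical one is $\mathbb E\,h(s_1)h(s_2)\prod_{i\ge3}x(s_i)$. Since $\prod_{i\ge3}c(s_i)=c(s_1)c(s_2)$, we can write

$$\prod_{i\ge3}x(s_i)=\mu^{j-2}c(s_1)c(s_2)+\xi,\qquad|\xi|\le2,\qquad(\mathbb E\xi^2)^{1/2}\le j\eta .$$

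By Lemma 5(a) for the vector $(c_sh_s)_s$, the first part contributes $\mu^{j-2}\langle c,h\rangle^2$ with an error of at most $\lambda$.

For the second part, let $\tau=(j\eta)^{-1/2}$. Write $h=h'+h''$, where $h'$ keeps the entries of absolute value at most $\tau$. Then $\mathbb E|\xi h'(s_1)h(s_2)|\le\tau j\eta$. Also $\mathbb E_s|h''_s|\le1/\tau$, so Lemma 5(a) gives $\mathbb E|\xi h''(s_1)h(s_2)|\le2(1/\tau+\lambda)$. The total error per term is at most $3\sqrt{j\eta}+3\lambda$. $\square$

### 3.2 The body

The body is a sparse moment relaxation [11]. We analyze it by giving sum-of-squares proofs of the distance of $\mathcal C$ and of the hitting property of expander walks [2]. Proofs of this kind have been used for list decoding [9, 16], and entrywise squares of moment matrices for rounding [3].

Let the formula have $n_0$ variables, and let $N=|S|$. By Gaussian elimination, find a set of coordinates whose values are free and determine the codeword. Identify $n_0$ of them with the variables, and add unit clauses setting the others to 1. Call a codeword a *solution* if it satisfies all clauses. Solutions correspond bijectively to satisfying assignments.

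Put on $S$ the expander from Section 2, with transition matrix $A$. Let $\ell$ be least with $0.9^\ell\le\lambda/N$. A *walk* will mean a walk with $\ell$ vertices. Let $\mathcal F_i$ be the real span of the functions $c\mapsto\prod_{s\in J}c_s$ on $\mathcal C$, where $J$ lies in a union of $i$ walks. These functions are characters of $\mathcal C$, so the distinct ones form a basis. For fixed $i$ this basis can be listed in polynomial time, because $\ell=O(\log N)$.

A *pseudo-expectation* is a linear functional $\phi$ on $\mathcal F_{2d+2}$ with $\phi(1)\le1$ and $\phi(X^2)\ge0$ for all $X\in\mathcal F_{d+1}$. Evaluation $\delta_c$ at a codeword is an example. We need three facts.

1. By Cauchy–Schwarz, $\phi(X)^2\le\phi(X^2)$ for $X\in\mathcal F_{d+1}$, and $|\phi(\chi)|\le1$ for every basis character $\chi$ of $\mathcal F_{2d+2}$.
2. If $X\ge0$ on $\mathcal C$ and $X$ depends only on the coordinates in $d+1$ walks, then $\phi(X)\ge0$. Indeed $\sqrt X\in\mathcal F_{d+1}$.
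3. If $\phi,\psi$ are pseudo-expectations, so is the functional $\phi\psi:\chi\mapsto\phi(\chi)\psi(\chi)$, by the Schur product theorem. Its value on $X$ is that of $\phi\otimes\psi$ on the function $(c,c')\mapsto X(cc')$.

Let $K$ be the set of pseudo-expectations with $\phi(V)\le\lambda$ for every clause, where $V$ is the indicator that the clause is violated. The coordinates are the $n$ numbers $\phi(\chi)$, and the map $x$ is given by $x_s=\phi(c_s)$.

This $K$ is a spectrahedron in $[-1,1]^n$. It contains $0$, and it contains $\delta_c$ for each solution $c$. It also contains the ball of radius $\lambda/(2n)$ about the point with $\phi(1)=\lambda/2$ and all other coordinates zero. Indeed, the moment matrix at that point is $\frac\lambda2I$, and the coefficients of each $V$ have absolute sum at most 1.

Define the following functions on $\mathcal C$, where $w$ is a uniformly random walk:

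$$y_s=\frac{1-c_s}2,\quad z_s=\frac{1+c_s}2,\quad\beta=\mathbb E_sc_s,\quad Z_w=\prod_{s\in w}z_s,\quad Z=\mathbb E_wZ_w .$$

Both $\beta$ and $Z$ approximate the indicator of the all-ones word. Pseudo-expectations recognize this:

**Lemma 7.** *Every pseudo-expectation $\Phi$ satisfies*

$$\Phi(\bar yZ)\le\lambda/N,\qquad|\Phi(\beta)-\Phi(Z)|\le15\sqrt\lambda .$$

*Proof.* Write $X\preceq_iX'$ if $X'-X$ is a sum of squares of elements of $\mathcal F_i$. Multiplying by a sum of squares from $\mathcal F_{i'}$ turns $\preceq_i$ into $\preceq_{i+i'}$. The functional $\Phi$ respects $\preceq_3$. The functions $y_s,z_s$ equal their squares, $\bar y+\bar z=1$, and $\beta=\bar z-\bar y$.

The checks of length three give $\beta=\mathbb E\,c(s_1)c(s_2)$ on $\mathcal C$. Lemma 5(a) with $h=h'$ says that two quadratic forms are positive semidefinite. Substituting $c$ in them gives

$$\pm(\beta-\beta^2)\preceq_1\lambda(1-\beta^2)\preceq_12\lambda(1-\beta).$$

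That is, $\pm\beta\bar y\preceq_12\lambda\bar y$. It follows that

$$\bar z\bar y\preceq_1(\tfrac12+\lambda)\bar y,\qquad\beta^2\bar y=\bar z(\beta\bar y)+\bar y(-\beta\bar y)\preceq_22\lambda\bar y.\tag{6}$$

Define vectors $u_0=\mathbf 1$ and $u_{i+1}(s)=z_s(Au_i)(s)$ for $i<\ell$. Their entries lie in $\mathcal F_1$, and $\bar u_\ell=Z$. Write $Au_i=\bar u_i\mathbf 1+e$, so that $\|e\|^2\preceq_1\|u_i\|^2/100$. Then

$$\|u_{i+1}\|^2=\mathbb E_sz_s(\bar u_i+e_s)^2\preceq_2\mathbb E_sz_s\left(\tfrac54\bar u_i^2+5e_s^2\right)\preceq_2\left(\tfrac54\bar z+\tfrac1{20}\right)\|u_i\|^2 .$$

Multiply by $\bar y$ and use (6). Since $\frac54(\frac12+\lambda)+\frac1{20}<0.81$, induction gives

$$\Phi(\bar y\|u_i\|^2)\le0.81^i.\tag{7}$$

We have $(\bar yZ)^2\preceq_3\bar y\|u_\ell\|^2$. So $|\Phi(\bar yZ)|\le0.9^\ell\le\lambda/N$ by fact 1.

Next let $X_i=\bar u_i-\bar u_{i+1}=\langle y,Au_i\rangle$. Lagrange's identity gives $X_i^2\preceq_2\bar y\|Au_i\|^2\preceq_2\bar y\|u_i\|^2$. By (6), $(\beta X_i)^2\preceq_32\lambda\bar y\|u_i\|^2$, and by (7), $|\Phi(\beta X_i)|\le\sqrt{2\lambda}\,0.9^i$. Finally,

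$$\beta-Z=\sum_{i<\ell}\beta X_i-2\bar yZ,$$

and $10\sqrt{2\lambda}+2\lambda\le15\sqrt\lambda$. $\square$

**Lemma 8.** *The body $K$ satisfies (B).*

*Proof.* Let $\phi\in K$ and $\Phi=\phi\phi$. For a walk $w$ and an assignment $a$ of signs to its vertices, let $E_a$ be the indicator that a codeword agrees with $a$. Put

$$\rho_a=\phi(E_a),\qquad\rho_{a,s}^+=\phi(E_az_s),\qquad\rho_{a,s}^-=\phi(E_ay_s).$$

These numbers are nonnegative, and $\sum_a\rho_a\le1$. By fact 3,

$$\Phi(\beta)=\|x\|^2,\qquad\Phi(Z_w)=\sum_a\rho_a^2,\qquad\Phi(y_sZ_w)=2\sum_a\rho^+_{a,s}\rho^-_{a,s}.$$

Call $a$ *stray* if it is not the restriction of a solution. Let $a$ be stray with $\rho_a>0$. Define $\sigma\in\{\pm1\}^S$ by $\sigma_s=1$ if and only if $\rho^+_{a,s}\ge\rho^-_{a,s}$. Then $\sigma$ extends $a$, so it violates a check or a clause, on a set $J$ of at most $d$ coordinates. Let $V$ be the indicator that this constraint is violated. For a check, $V=0$ on $\mathcal C$, so in both cases $\phi(V)\le\lambda$. Pointwise,

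$$E_a\le V+\sum_{s\in J}E_a\mathbf 1[c_s\ne\sigma_s].$$

By fact 2, $\rho_a\le\lambda+\sum_{s\in S}\min(\rho^+_{a,s},\rho^-_{a,s})$. Multiply by $\rho_a$, which is at most $2\max(\rho^+_{a,s},\rho^-_{a,s})$ for each $s$. Summing over $a$ and using Lemma 7, we get

$$\mathbb E_w\sum_{a\text{ stray}}\rho_a^2\le\lambda+N\Phi(\bar yZ)\le2\lambda.\tag{8}$$

If there is no solution, every $a$ is stray. Lemma 7 then gives $\|x\|^2\le2\lambda+15\sqrt\lambda\le\eta^2$.

Now let $c$ be the only solution, and put $\Psi=\phi\delta_c$. On each walk $w$ exactly one assignment is not stray. Its mass is $m_w=\Psi(Z_w)\in[0,1]$. For any two walks, $Z_w-Z_{w'}\le\sum_sy_sZ_w$, where $s$ runs over the distinct vertices of $w'$. Hence $m_w-m_{w'}\le N\Psi(\bar yZ_w)$, and

$$\mathbb E\,m_w^2-(\mathbb E\,m_w)^2=\mathbb E_{w,w'}\,m_w(m_w-m_{w'})\le N\Psi(\bar yZ)\le\lambda .$$

Also $\mu=\langle c,x\rangle=\Psi(\beta)$ is within $15\sqrt\lambda$ of $\mathbb E\,m_w$. In particular $\mu\ge-\eta$. With (8),

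$$\|x\|^2\le15\sqrt\lambda+2\lambda+\mathbb E\,m_w^2\le\mu^2+45\sqrt\lambda+3\lambda .$$

So $\|x-\mu c\|^2=\|x\|^2-\mu^2\le\eta^2$. $\square$

### 3.3 Polytopes

Over a larger field the distance of the code has a local proof, and a Sherali–Adams relaxation [18] is enough.

**Lemma 9.** *Properties (A) and (B) can be obtained in quasi-polynomial time with $K$ a polytope.*

*Proof.* In Lemma 5, let $q$ be the least power of 4 with $q\ge2m/\lambda$, and let $v_1,\dots,v_r$ be all of $\mathbb F_q^{2m}$. A nonzero quadratic form vanishes on at most a fraction $2/q\le\lambda$ of them, and $N\le q^{4m^2}$.

Add to the definition of $\mathcal C$ the following constraint for every $s,s'\in S$: there is a form $Q$ of degree $m$, possibly zero, with

$$c(\xi s+\xi's')=(-1)^{\operatorname{Tr}Q(\xi,\xi')}\qquad(\xi,\xi'\in\mathbb F_q).$$

Each such constraint is linear over $\mathbb F_2$ and involves at most $q^2$ coordinates. The words built from minors satisfy it. So Lemmas 5 and 6 still hold, with quasi-polynomial time.

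Choose $\ell$ as before, and let the walks be all of $S^\ell$, so that $Z=\bar z^\ell$. Put $M=2\ell+q^2+d$. A pseudo-expectation is now a functional on the span of the characters of degree at most $M$, with $\phi(1)\le1$, that is nonnegative on the indicator of every assignment to at most $M$ coordinates. Such a functional is nonnegative on every function of $M$ coordinates that is nonnegative on $\mathcal C$. Fact 3 holds too, since the indicator of an assignment to $cc'$ is a sum of products of such indicators for $c$ and $c'$.

Define $K$ as before. It is a polytope of quasi-polynomial size in $[-1,1]^n$. An indicator that is not identically zero has mean at least $2^{-M}$ on $\mathcal C$, so $K$ contains the ball of radius $\lambda2^{-M-1}$ about the same center.

Suppose $c_s=-1$. Then the form $Q$ for $s,s'$ is nonzero. The pairs with $\xi'\ne0$ make up $q$ punctured lines through the origin, and $Q$ vanishes on at most $m$ of them. On each other line the mean of $(-1)^{\operatorname{Tr}Q}$ is $-1/(q-1)$, because $\xi\mapsto\xi^m$ permutes $\mathbb F_q$. Therefore, on $\mathcal C$,

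$$y_s\left(\lambda\pm\mathbb E_{\xi}\,\mathbb E_{\xi'\ne0}\,c(\xi s+\xi's')\right)\ge0 .$$

The left side depends on at most $q^2$ coordinates, and its average over $s,s'$ is $\bar y(\lambda\pm\beta)$. Multiplying by $\bar z^i$, which is an average of indicators, gives $|\Phi(\beta\bar y\bar z^i)|\le\lambda\Phi(\bar y\bar z^i)$ for $i\le\ell$. As $\bar z=(1+\beta)/2$, induction gives $\Phi(\bar y\bar z^i)\le0.9^i$. The identity

$$\beta-Z=\sum_{i<\ell}\beta\bar y\bar z^i-2\bar yZ$$

now yields Lemma 7. The proof of Lemma 8 applies with $|J|\le\max(d,q^2)$, since each inequality in it involves at most $M$ coordinates. $\square$

## 4 An Algorithm that Reaches the Threshold

Write $R=\operatorname{range}_K(p)$ and $H_z(h)=h^T\nabla^2g(z)h$. For $y,z\in K$ and $\delta\ge0$, apply (2), after scaling, to $G(t)=g(z+t(y-z))+\delta t^2/2$. This gives

$$\nabla g(z)^T(y-z)\ge0\ \text{ and }\ H_z(y-z)\ge-\delta\quad\Longrightarrow\quad g(z)\le g(y)+\theta_dR+\delta/2.\tag{9}$$

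The algorithm runs the ellipsoid method as if $g$ were convex. By (9), a cut at a bad point can lose the optimum only if $g$ has noticeable negative curvature towards it. The algorithm branches on this possibility. Each branching forces a move in the hidden variables, which bounds the depth.

Let $\gamma=\epsilon-\theta_d>0$ and $D=\lfloor(1+16d^2/\sqrt\gamma)^k\rfloor$. By Theorem 2(b), assume $B_n\subseteq K\subseteq\Gamma B_n$. Let $W\ge\max(1,\operatorname{range}_K(g))$ be a bound computed from the coefficients.

For a scale $\Delta>0$, put $\tau=\Delta/(4\Gamma^2)$. At $z\in K$, the negative part of $\nabla^2g(z)$ is a positive semidefinite matrix of rank at most $k$. From an approximate eigendecomposition, compute a rational $k\times n$ matrix $L_z$ with $L_z^TL_z$ within $\tau$ of it in operator norm. For $u\in\mathbb R^k$, the quadratic

$$Q_{z,u}(y)=H_z(y-z)+\tau\|y-z\|^2+\|L_z(y-z)-u\|^2$$

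is then convex. Let $\mathcal U$ be a rational grid that is a $\sqrt\Delta$-net of the ball of radius $2\Gamma\sqrt{(64d^4/\gamma+1)\Delta}$ in $\mathbb R^k$. It has polynomial size.

The gradients of $g$ and of the $Q_{z,u}$ with $u\in\mathcal U$ are at most exponential in the input size on $K$. So we can compute $0<\sigma<1$, of polynomial size, such that each of these functions varies by at most $\Delta$ on any subset of $K$ of diameter at most $2\sigma\Gamma$.

**Algorithm 1**

1. Record the origin. For each power of two $\Delta\in[2^{-b-3},W]$, call Search$(K,0)$.
2. Search$(C,i)$: Run the ellipsoid method on $\Gamma B_n$ with volume bound $(\sigma/n)^n$. If the proposed point $z$ is not in $C$, answer with a separating vector, or stop if $C$ is found to be empty. Otherwise record $z$ and answer with $\nabla g(z)$, or stop if it is zero. Then, if $i<D$, call Search$(C\cap\{Q_{z,u}\le-\Delta\},\,i+1)$ for every $z$ recorded in this run and every $u\in\mathcal U$.
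3. Output the recorded point with the least value of $g$.

**Theorem 10.** *For fixed $d\ge2$, $k\ge1$ and $\epsilon>\theta_d$, Algorithm 1 finds an $\epsilon$-solution of (H) in polynomial time.*

*Proof.* The recursion has constant depth and polynomial branching, which gives the running time.

Fix a splitting, and let $E=\gamma R+2^{-b}$. If $E>W$, the origin satisfies (1). Otherwise consider a scale with $E/8\le\Delta\le E/4$, and suppose that no recorded point satisfies (1). By (3), the eigenvalues of $\nabla^2g(z)$ are at least $-8d^4R\ge-64d^4\Delta/\gamma$. So for $y,z\in K$, the vector $L_z(y-z)$ is within $\sqrt\Delta$ of $\mathcal U$.

Let $x^*$ be an optimum and $Y=(1-\sigma)x^*+\sigma K$. Its volume is at least $(\sigma/n)^n$. Consider a call with $Y\subseteq C$. Separating vectors do not cut $Y$. By Theorem 2(a), or because a gradient vanished, there are a recorded $z\in C$ and a point $y\in Y$ with $\nabla g(z)^T(y-z)\ge0$. Since

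$$g(z)>g(x^*)+\theta_dR+4\Delta\ge g(y)+\theta_dR+3\Delta,$$

(9) gives $H_z(y-z)<-4\Delta$. Hence $Q_{z,u}(y)\le-2\Delta$ for some $u\in\mathcal U$, and $Q_{z,u}\le-\Delta$ on all of $Y$. The corresponding recursive call again has $Y\subseteq C$.

In this way we get points $z_0,\dots,z_D\in K$ with $H_{z_i}(z_j-z_i)\le-\Delta$ for all $i<j$. Give the image of $\pi$ the norm $|\cdot|$ with unit ball $\pi K-\pi K$. Convexity of $f$ and (3) imply

$$\Delta\le8d^4R\,|\pi z_j-\pi z_i|^2 .$$

So the $D+1$ points $\pi z_i$ lie in a unit ball and are at least $\sqrt\gamma/(8d^2)$ apart. Comparing volumes shows that there are at most $D$ such points, a contradiction. $\square$

It remains to estimate the threshold.

**Proposition 11.** *$\theta_2=0$, $\theta_3=3\sqrt3/2$, and $d^2/8\le\theta_d\le d^2+1$ for $d\ge3$.*

*Proof.* For $d=2$, we have $G(1)-G(0)=G'(0)+G''(0)/2\ge0$, with equality for $G=0$.

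For every $d$, convexity of $F$ and Markov's inequality give

$$G(1)-G(0)\ge G(1)-G(0)-G'(0)\ge P(1)-P(0)-P'(0)\ge-1-d^2 .$$

For $d=3$, write $G=a_0+a_1t+a_2t^2-a_3t^3$ with $a_1,a_2\ge0$, and put $\delta=G(0)-G(1)\le a_3-a_2$. At $t\in[0,1]$, the height of $G$ above its chord is

$$t(1-t)(a_3(1+t)-a_2)\ge\delta(t-t^3).$$

This height is at most 1, since $F$ lies below its chord. Taking $t=1/\sqrt3$ gives $\delta\le3\sqrt3/2$. Equality holds for $P=\frac{3\sqrt3}2(t-t^3)$ and $F=-\frac{3\sqrt3}2t$. Since $\theta_4\ge\theta_3>2$, this also proves the lower bound for $d\le4$.

For $d\ge5$, use the Chebyshev polynomials $C_j(t)=\frac12(1-\cos(j\arccos(1-2t)))$. They map $[0,1]$ to itself and satisfy $C_j(0)=0$, $C_j'(0)=j^2$ and $C_j''(0)=-\frac23j^2(j^2-1)$. Let

$$j=\lceil d/2\rceil,\qquad s=j^2/d^2\in[\tfrac14,\tfrac9{25}],\qquad\kappa=C_j''(0)/C_d''(0)\le s^2 .$$

Take $P=C_j-\kappa C_d$ and $F=-P'(0)t$. Then $G'(0)=G''(0)=0$, the range of $P$ is at most $1+s^2$, and $G(0)-G(1)\ge d^2s(1-s)-1$. Hence

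$$\theta_d\ge\frac{d^2s(1-s)-1}{1+s^2}\ge\frac3{17}d^2-1\ge\frac{d^2}8.\qquad\square$$

## 5 Discussion

The two conditions on $G$ in (2) describe what an algorithm can exploit. A descent direction is visible in the gradient, and negative curvature is visible in the Hessian. Theorem 4 shows that all terms of higher order can be concealed, even when every coefficient of $g$ is known.

The construction also settles the question for Vavasis's error bound $\epsilon\operatorname{range}_K(g)$. With $G=-t^3$, property (B) gives $-1\le g\le\alpha+4\eta$ on $K$, and the minimum is at most $\alpha-1$ when there is one solution. So the conclusions of Theorem 4 hold for cubics and every $\epsilon<1$ in that measure, while $\epsilon=1$ is achieved by any feasible point.

Several cases remain open. Our theorems do not cover $\epsilon=\theta_d$, and the exponent in Theorem 10 grows as $\epsilon$ approaches $\theta_d$. For polytopes we do not have a polynomial time reduction. We also do not know the threshold when $K$ is a box, or when the polynomial $f$ is promised to be convex on all of $\mathbb R^n$.
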